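# How Many Future Examples Must Be Forecast Together? A Hierarchy Between Online and Transductive Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Knowing the future examples makes online regression as easy as batch learning. A noisy stream can only be forecast in distribution, and such forecasts usually describe few future times jointly. We study a learner who is told, in each round, the conditional law of every $k$ future examples of an arbitrary unknown process.

We show that the VC dimension is exactly the order of forecast needed in the worst case. With $d$-wise forecasts, every class of VC dimension $d$ has regret $O(\sqrt{dT\log T})$. With $(d-1)$-wise forecasts, a class of halfspaces of VC dimension $d$ has regret $T/2$, the same as guessing.

For regression, we determine the minimax regret of every class exactly, as a complexity between the sequential and the classical Rademacher complexity. Over classes with fat-shattering dimension at most $\alpha^{-p}$, its worst case is $\tilde\Theta(\sqrt T+T(k+1)^{-1/p})$. For realizable classification, we prove a trichotomy of rates at every order $k$. It is governed by a sequence of dimensions that starts at the Littlestone dimension and ends at the VC dimension.

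## 1 Introduction

In each of $T$ rounds of online regression, a learner receives an example $x_t$, predicts $\hat y_t\in[0,1]$, and then sees a label $y_t$. Its regret is its total loss minus that of the best function in a class $\mathcal F$. Against an arbitrary adversary, sublinear regret under the $\ell_1$-loss requires finite sequential fat-shattering dimension [RST15]. This excludes even thresholds and halfspaces.

Raman, Xie and Zhou [RXZ25] showed that the ordinary fat-shattering dimension suffices in the *transductive* setting, where $x_1,\dots,x_T$ are announced in advance. Building on [RT24], they extended this to a Predictor that guesses the future examples and is rarely wrong. They asked for a theory of more general Predictors.

If the stream contains fresh noise in every round, every guess is often wrong. Their guarantee for approximate guesses applies only to Lipschitz classes. What one can hope to have for such a stream is a probabilistic forecast.

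**Example 1.1.** A grid operator predicts each day's demand from that day's weather. The weather service publishes a distribution for every coming day and updates it daily. These distributions do not say whether a hot Tuesday tends to come with a hot Friday. Joint forecasts for pairs or triples of days would say more, yet would still be far from a joint law for the whole season.

This leads to the question of this paper:

> *How many future examples must be forecast jointly to make online learning as easy as transductive learning?*

**Online learning with $k$-wise predictions.** The examples come from an arbitrary process that the learner does not know, and the labels are adversarial. Along with $x_t$, the learner receives the conditional joint law of every set of at most $k$ future examples. The case $k=0$ is adversarial online learning. A deterministic process with $k\ge1$ gives transductive learning.

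### 1.1 Our Results

Write $R_k(T,\mathcal F)$ for the minimax regret under the $\ell_1$-loss. For a binary class $\mathcal H$, write $M_k(T,\mathcal H)$ for the minimax expected number of mistakes on realizable data.

**Theorem 1.2 (Sharp order of prediction; see Theorems 3.1, 3.4, 3.8 and 4.1).** *If $\mathcal H$ has VC dimension $d\le k$, then*
$$R_k(T,\mathcal H)\le 2\sqrt{dT\ln(T+1)},\qquad M_k(T,\mathcal H)\le d\ln(T+1).$$
*For every $d\ge1$, there is a class of halfspaces of VC dimension $d$ with $R_{d-1}=M_{d-1}=T/2$ for all $T$.*

Thus a fixed order, independent of $T$, recovers the transductive rates up to a logarithmic factor, and one order less can be worthless. In particular, halfspaces in $\mathbb R^d$ are learnable if and only if $k\ge d$.

**Theorem 1.3 (Regression; see Theorems 3.3 and 3.4 and Corollary 3.10).** *For every $\mathcal F\subseteq[0,1]^{\mathcal X}$, the regret $R_k(T,\mathcal F)$ equals the $k$-wise Rademacher complexity of Definition 2.2. Moreover,*
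$$\limsup_{T\to\infty}\frac{R_k(T,\mathcal F)}{T}\le\frac12\inf\{\alpha>0:\mathrm{fat}_\alpha(\mathcal F)\le k\},$$
*and the constant $1/2$ is optimal for every $k$. For $k<T$, the worst regret over classes with $\mathrm{fat}_\alpha\le\alpha^{-p}$ is $\tilde\Theta(\sqrt T+T(k+1)^{-1/p})$.*

A particular class may need a much lower order than its VC dimension. In the realizable setting we identify the order for each class.

**Theorem 1.4 (Trichotomy; see Theorem 4.1).** *Every binary class has dimensions $\mathrm{Ldim}=D_0\ge D_1\ge\cdots$, with $D_k=\mathrm{VC}$ for $k\ge\mathrm{VC}$, such that $M_k$ is $O(1)$ if $D_0<\infty$, is $\Theta(\log T)$ if $D_k<\infty=D_0$, and is $T/2$ if $D_k=\infty$.*

Realizable and agnostic learnability coincide at both ends of this hierarchy. They differ at $k=2$ (Theorem 4.2).

### 1.2 Related Work

**Predictions and transductive learning.** Predictors that guess future examples were studied in [RT24, RXZ25]. Hanneke, Moran and Shafer [HMS23] proved the transductive trichotomy, which Theorem 1.4 extends to every order. Other forms of advance information include the unordered set of examples [HS26] and a random preview [LS26].

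**Simulators.** The closest positive results are those of Rakhlin and Sridharan [RS15] and of Voitovych, Shetty, Golowich and Rakhlin [VSGR26]. They show that VC classes are learnable given conditional samples of the *entire* future. The latter paper also shows that unconditional samples do not suffice in the agnostic setting. We determine which marginals of the conditional law are needed.

**Constrained adversaries.** In the framework of [RST11], suppose the adversary picks each example's distribution from a fixed family. Blanchard, Shetty and Rakhlin [BSR26] proved that if thresholds under all orderings are then learnable, so is every VC class. Corollary 3.12 shows that no such implication holds, at any VC dimension, once the constraint may depend on the history.

**Techniques.** Counting shattered sets goes back to Pajor [Paj85]. It has been used as an online potential in [AHHM21, HRSS24, HS26], and shattering probabilities appear in [GHMS23]. Our learner rests on the observation that this count is a sum of functions of $d$ examples, so that $d$-wise forecasts determine its conditional expectation.

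Our minimax argument follows [RST15], and Lemma 3.6 is a version of compression by boosting [MY16, HKS19]. The lower bounds adapt Shamir's secret sharing [Sha79] and its bivariate form [BGW88]. The laws that they construct are sequential relatives of bounded indistinguishability [BIVW16].

## 2 Preliminaries

We write $x_{1:t}=(x_1,\dots,x_t)$ and $x_J=(x_j)_{j\in J}$. Function classes are nonempty. All laws have finite support, of unrestricted size, so no measurability assumptions are needed. The notation $\tilde\Theta$ hides factors polylogarithmic in $T$.

### 2.1 Online Learning with $k$-Wise Predictions

A *forecast* $q_t$ contains a law $q_{t,I}$ on $\mathcal X^I$ for every $I\subseteq\{t+1,\dots,T\}$ with $|I|\le k$. Let
$$H_t=(x_s,q_s,y_s)_{s\le t},\qquad G_t=(H_{t-1},x_t,q_t).$$
A learner maps $G_t$ to $\hat y_t\in[0,1]$. Our losses are convex, so randomization does not help.

**Definition 2.1 (Environment).** An *environment* is a law of $H_T$, with labels in $[0,1]$, such that
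$$\Pr[x_I=a\mid H_t]=q_{t,I}(a)\quad\text{for all }t,I,a.\tag{1}$$
It is *oblivious* if $x_{1:T}$ has some law $P$, the forecast $q_{t,I}$ is $P(x_I\in\cdot\mid x_{1:t})$, and each $y_t$ is a fixed function of $x_{1:t}$.

Our upper bounds hold in all environments. Our lower bounds on $R_k$ and $M_k$ use only oblivious ones.

After multiplication by the probability of $H_t$, condition (1) is linear in the law. Hence mixtures of environments are environments. Condition (1) also implies that
$$y_t\text{ and }x_J\text{ are independent given }G_t,\quad\text{for all }J\subseteq[T]\text{ with }|J|\le k.\tag{2}$$

The minimax regret is
$$R_k(T,\mathcal F)=\inf_{\text{learner}}\ \sup_{\text{environment}}\mathbb E\Big[\sum_{t=1}^T|\hat y_t-y_t|-\inf_{f\in\mathcal F}\sum_{t=1}^T|f(x_t)-y_t|\Big].$$
A class is *learnable* at order $k$ if this is $o(T)$. For binary $\mathcal H$, we define $M_k(T,\mathcal H)$ in the same way, over environments whose labeled sequence is always realizable by $\mathcal H$. There, $|\hat y_t-y_t|$ is the probability of a mistake when predicting $1$ with probability $\hat y_t$.

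### 2.2 Complexity Measures

The dimension $\mathrm{fat}_\alpha(\mathcal F)$ is the largest $n$ for which there are $x_{1:n}$ and $\theta_{1:n}$ such that every $\sigma\in\{\pm1\}^n$ has some $f\in\mathcal F$ with $\sigma_i(f(x_i)-\theta_i)\ge\alpha/2$ for all $i$.

A *partial class* $V\subseteq\{0,1,*\}^{\mathcal X}$ *shatters* a tuple if it realizes every $0/1$ pattern on it. It shatters the empty tuple exactly when $V\ne\emptyset$. Its VC dimension is the largest length of a shattered tuple.

**Definition 2.2 (Hiding laws).** The *leakage* of a law $Q$ of $(x_t,\sigma_t)_{t\le T}\in(\mathcal X\times\{\pm1\})^T$ is
$$\delta_k(Q)=\max_{t\in[T]}\ \max_{J\subseteq[T],\,|J|\le k}\mathbb E\big|\mathbb E[\sigma_t\mid x_{1:t},\sigma_{1:t-1},x_J]\big|.$$
The law is *$k$-hiding* if $\delta_k(Q)=0$. That is, each sign is uniform given the past, the current example and any $k$ future examples. The *$k$-wise Rademacher complexity* is
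$$\mathfrak R_k(T,\mathcal F)=\sup_{Q\ k\text{-hiding}}\mathbb E_Q\sup_{f\in\mathcal F}\sum_{t=1}^T\sigma_tf(x_t).$$

Revealing the signs in increasing order shows that a $k$-hiding law has two properties.

- **(H1)** For $|J|\le k$, the vector $\sigma_{t:T}$ is uniform and independent of $(x_{1:t},\sigma_{1:t-1},x_J)$.
- **(H2)** For $|S|\le k+1$, the vector $\sigma_S$ is uniform and independent of $x_S$.

A $0$-hiding law is a mixture of uniformly random paths in $\mathcal X$-valued binary trees. So $\mathfrak R_0$ is the unnormalized sequential Rademacher complexity. By (H2), $\mathfrak R_{T-1}$ is the classical one.

**Definition 2.3 (Hiding dimension).** For binary $\mathcal H$, let $D_k(\mathcal H)$ be the supremum of all $n$ with the following property. For every $\varepsilon>0$, there is a $k$-hiding law of length $n$ under which the labels $(1+\sigma_t)/2$ are realizable on $x_{1:n}$ with probability at least $1-\varepsilon$.

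Equivalently, $D_k(\mathcal H)\ge n$ if and only if $\mathfrak R_k(n,\mathcal H)=n/2$. The description of $0$-hiding laws gives $D_0=\mathrm{Ldim}$, the Littlestone dimension. A fixed shattered tuple gives $D_k\ge\mathrm{VC}$, and (H2) gives equality when $k\ge\mathrm{VC}$.

### 2.3 Standard Tools

**Covering [AB99, Theorem 12.8].** For $\beta\in(0,1]$, the restriction of $\mathcal F$ to any $x_{1:T}$ has an $\ell_\infty$-cover of radius $\beta$ whose log-size is $O((1+\mathrm{fat}_{\beta/4}(\mathcal F))\log^2(2T/\beta))$.

**Minimax theorem [Fan53].** Let $A$ be a compact convex subset of a Hausdorff topological vector space, and let $B$ be convex. If $\phi(a,b)$ is convex and continuous in $a$ and affine in $b$, then $\min_a\sup_b\phi=\sup_b\min_a\phi$.

This theorem applies to our game. The learners form a product of intervals, which is compact, and the payoff in each environment depends on finitely many coordinates.

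**Experts [CL06, Theorem 2.2].** For convex losses in $[0,1]$, the exponentially weighted average of $N$ experts has regret at most $\sqrt{(T/2)\ln N}$.

## 3 Minimax Regret of Online Regression with $k$-Wise Predictions

We first give an explicit learner for binary labels. We then identify the minimax value, bound it from above and below, and derive explicit rates.

### 3.1 Online Learner with $k$-Wise Predictions

Let $\mathcal H$ be a partial class of VC dimension $d\le k$. For $V\subseteq\mathcal H$, define
$$s_t(V)=\#\{I\subseteq\{t+1,\dots,T\}:V\text{ shatters }x_I\}.$$
The learner does not know $s_t(V)$. However, only sets of size at most $d$ contribute to it. So by (1),
$$\Phi_t(V):=\sum_{|I|\le d}q_{t,I}\big(\{a:V\text{ shatters }a\}\big)=\mathbb E[s_t(V)\mid G_t]=\mathbb E[s_t(V)\mid H_t].\tag{3}$$

The learner maintains a distribution $\mu_t$ over subclasses. In round $t$, write $V^y=\{h\in V:h(x_t)=y\}$.

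> **Algorithm 1** (parameter $\eta\in(0,1]$)
>
> Let $\mu_0$ be the point mass on $\mathcal H$. In round $t$:
> 1. For $y\in\{0,1\}$, compute $A_t^y=\sum_V\mu_{t-1}(V)\,\Phi_t(V^y)$.
> 2. Predict $\hat y_t=A_t^1/(A_t^0+A_t^1)$, or $1/2$ if the denominator is zero.
> 3. Observe $y_t$. To form $\mu_t$, move a fraction $\eta$ of the mass of each $V$ to $V^{y_t}$.

Let $\hat L=\sum_t|\hat y_t-y_t|$ and $L^*=\min_{h\in\mathcal H}\#\{t:h(x_t)\ne y_t\}$.

**Theorem 3.1.** *In every environment with binary labels, Algorithm 1 satisfies*
$$\mathbb E\big[e^{\eta\hat L}(1-\eta)^{L^*}\big]\le(T+1)^d,\tag{4}$$
*where $0^0=1$. Consequently, $\mathbb E[\hat L-L^*]\le\eta T+d\ln(T+1)/\eta$ for $\eta\le1/2$. In realizable environments, $\eta=1$ gives $\mathbb E\hat L\le d\ln(T+1)$.*

*Proof.* A tuple shattered by $V^0$ or by $V^1$ is shattered by $V$. If both shatter $x_I$, then $V$ also shatters $x_{I\cup\{t\}}$. Hence, for every outcome,
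$$s_{t-1}(V)\ge s_t(V^0)+s_t(V^1)\qquad\text{and}\qquad s_{t-1}(V)\ge s_t(V).\tag{5}$$
Define
$$W_t=\sum_V\mu_t(V)\,\mathbb E[s_t(V)\mid H_t],\qquad B_t=\sum_V\mu_{t-1}(V)\,\mathbb E[s_{t-1}(V)\mid G_t].$$
Then $\mathbb E[B_t\mid H_{t-1}]=W_{t-1}$.

By (3) and (5), we have $A_t^0+A_t^1\le B_t$ and $W_t\le(1-\eta)B_t+\eta A_t^{y_t}$. The prediction rule gives $A_t^{y_t}=(1-|\hat y_t-y_t|)(A_t^0+A_t^1)$. Therefore
$$W_t\le(1-\eta|\hat y_t-y_t|)\,B_t\le e^{-\eta|\hat y_t-y_t|}B_t.$$
So $W_t\exp(\eta\sum_{s\le t}|\hat y_s-y_s|)$ is a supermartingale. It starts at $W_0\le(T+1)^d$.

At the end, $W_T$ is the $\mu_T$-mass of the nonempty subclasses. The mass of the subclasses containing a given $h$ is multiplied by $1-\eta$ exactly in the rounds where $h(x_t)\ne y_t$. Thus $W_T\ge(1-\eta)^{L^*}$, which proves (4).

The other claims follow from Jensen's inequality and the bound $-\ln(1-\eta)\le\eta+\eta^2$ for $\eta\le1/2$. ∎

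The exponential form of (4) also handles incorrect forecasts.

**Corollary 3.2 (Inexact predictions).** *Suppose the examples have law $P$, each binary label $y_t$ is a function of $x_{1:t}$, and the forecasts are the conditional marginals of some other law $\hat P$. For $\eta\le1/2$,*
$$\mathbb E[\hat L-L^*]\le\eta T+\frac{d\ln(T+1)+\mathrm{KL}(P\|\hat P)}{\eta}.$$

*Proof.* The variable $Z=\eta\hat L+L^*\ln(1-\eta)$ is a function of $x_{1:T}$. Inequality (4) bounds $\mathbb E_{\hat P}e^Z$. Now apply $\mathbb E_PZ\le\ln\mathbb E_{\hat P}e^Z+\mathrm{KL}(P\|\hat P)$. ∎

### 3.2 The Minimax Value

**Theorem 3.3.** *For every $\mathcal F\subseteq[0,1]^{\mathcal X}$, we have $R_k(T,\mathcal F)=\mathfrak R_k(T,\mathcal F)$. For any loss $\ell$ that is convex and $L$-Lipschitz in the prediction, the minimax regret is at most $L\,\mathfrak R_k(T,\mathcal F)$.*

*Proof. Lower bound.* Let $Q$ be $k$-hiding. For $b\in\{\pm1\}^T$, consider the oblivious environment with example law $P_b=Q(\cdot\mid\sigma=b)$ and labels $y_t=(1+b_t)/2$. Draw $b$ uniformly, so that $(x,b)$ has law $Q$.

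By (H1), the forecast $P_b(x_I\in\cdot\mid x_{1:t})$ depends on $b$ only through $b_{1:t-1}$. Hence $y_t$ is uniform given $G_t$, and every learner has expected loss $T/2$. Since
$$|f(x_t)-y_t|=\tfrac12-b_t\big(f(x_t)-\tfrac12\big),$$
the average regret is $\mathbb E_Q\sup_f\sum_t\sigma_tf(x_t)$.

*Upper bound.* By the minimax theorem, we may fix the environment first. Let $\hat y_t$ minimize $\mathbb E[\ell(a,y_t)\mid G_t]$ over $a\in[0,1]$.

Extend $\ell(\cdot,y)$ to $\mathbb R$ with slope $-L$ to the left of $0$ and slope $L$ to the right of $1$. The extension is convex, and $\hat y_t$ is still a minimizer. So we can choose subgradients $g_t\in\partial\ell(\hat y_t,y_t)$, as functions of $H_t$, with $|g_t|\le L$ and $\mathbb E[g_t\mid G_t]=0$. The regret is at most
$$\mathbb E\sup_f\sum_tg_t(\hat y_t-f(x_t))=\mathbb E\sup_f\sum_t(-g_t)f(x_t).$$

Given $H_T$, draw independent signs $\sigma_t$ with means $-g_t/L$. By Jensen's inequality, the last expression is at most $L\,\mathbb E\sup_f\sum_t\sigma_tf(x_t)$.

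It remains to check that the law of $(x,\sigma)$ is $k$-hiding. The law of $\sigma_{1:t-1}$ given $H_T$ depends only on $H_{t-1}$. Together with (2), this gives, for $|J|\le k$,
$$\mathbb E[\sigma_t\mid G_t,\sigma_{1:t-1},x_J]=-\tfrac1L\,\mathbb E[g_t\mid G_t,x_J]=0.\qquad∎$$

### 3.3 Upper Bounds on the Minimax Regret

Our first bound uses the order $k$ without any loss.

**Theorem 3.4 (Upper bound, one scale).** *If $d=\mathrm{fat}_\alpha(\mathcal F)\le k$, then*
$$\mathfrak R_k(T,\mathcal F)\le\frac{\alpha T}{2}+2\sqrt{dT\ln(T+1)}.$$
*For a binary class of VC dimension $d\le k$, the first term can be omitted.*

*Proof.* Let $\Delta=2\sqrt{dT\ln(T+1)}$. Since $\mathfrak R_k\le T/2$, we may assume $\alpha<1$ and $\Delta\le T$. Fix a $k$-hiding law, and use the mixture of environments from the lower bound of Theorem 3.3.

For $\theta\in[\alpha/2,1-\alpha/2]$, turn each $f\in\mathcal F$ into a partial function. It equals $1$ where $f>\theta+\alpha/2$, equals $0$ where $f<\theta-\alpha/2$, and equals $*$ elsewhere. The resulting class has VC dimension at most $d$. Let $L^*_\theta$ be its least number of errors.

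Every learner has expected loss $T/2$ in this environment. So Theorem 3.1, with the infimum over $\eta$, gives $\mathbb E[T-L^*_\theta]\le T/2+\Delta$.

For fixed $f$ and $t$, the partial function is correct in round $t$ for a set of $\theta$ of length at least $\frac12+\sigma_t(f(x_t)-\frac12)-\alpha$. Hence
$$\sum_t\Big(\tfrac12+\sigma_t\big(f(x_t)-\tfrac12\big)-\alpha\Big)\le\int_{\alpha/2}^{1-\alpha/2}(T-L_\theta^*)\,d\theta.$$
Taking the supremum over $f$ and then expectations yields
$$\tfrac T2+\mathbb E\sup_f\sum_t\sigma_tf(x_t)-\alpha T\le(1-\alpha)\big(\tfrac T2+\Delta\big).$$
This rearranges to the first claim. For binary classes, let $\alpha\to0$. ∎

With a polylogarithmically larger order, we recover the entropy integral that [RXZ25] obtain in the transductive setting, up to logarithmic factors.

**Theorem 3.5 (Upper bound, all scales).** *There is an absolute constant $C$ with the following property. Let $T\ge2$, $\alpha\in(0,1]$ and $\Lambda=\log(2T/\alpha)$. If $k\ge C(1+\mathrm{fat}_{\alpha/4}(\mathcal F))\Lambda^3$, then*
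$$\mathfrak R_k(T,\mathcal F)\le6\alpha T+C\Lambda^2\sqrt T\int_\alpha^1\sqrt{1+\mathrm{fat}_{\beta/8}(\mathcal F)}\,d\beta.$$

An ordinary cover depends on all the examples, and these may jointly determine the signs. We need a cover in which each element depends on few examples.

**Lemma 3.6.** *Let $\beta\in[\alpha,1]$ and $d_\beta=1+\mathrm{fat}_{\beta/4}(\mathcal F)$. There is a set $\mathcal C_\beta$ of codes, with $\log|\mathcal C_\beta|=O(d_\beta\Lambda^4)$, such that:*

1. *Each code $c$ names a set $J_c\subseteq[T]$ of size $O(d_\beta\Lambda^3)$ and turns $x_{J_c}$ into a function $g_c:\mathcal X\to[0,1]$.*
2. *For every $x_{1:T}$ and $f\in\mathcal F$, some code has $\max_t|g_c(x_t)-f(x_t)|\le3\beta$.*

*Proof.* Let $N$ be the covering bound of Section 2.3 at radius $\beta$, and let $m=\lceil3\ln N\rceil+1$. A *description* is a list of $m$ pairs $(j,v)$ with $j\in[T]$ and $v\in\beta\mathbb Z\cap[0,1]$. Decode it to a function $g\in\mathcal F$ with $g(x_j)\in[v,v+\beta)$ for every listed pair, using a fixed choice that depends only on the pairs $(x_j,v)$. If there is no such function, use a fixed default.

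Fix $x_{1:T}$, a cover of size at most $N$, a function $f$, and a distribution $w$ on $[T]$. Call a cover element *bad* if it differs from $f$ by more than $2\beta$ on $w$-mass above $1/3$. Draw $m$ indices from $w$. Since $N(2/3)^m<1$, some draw exposes such a difference for every bad element.

Describe $f$ on this draw, and let $g$ be the decoded function. The cover element nearest to $g$ is within $2\beta$ of $f$ on the draw, so it is not bad. Thus $|g-f|\le3\beta$ on $w$-mass at least $2/3$.

By the finite minimax theorem, some random description is $3\beta$-accurate at each $t$ with probability at least $2/3$. By Hoeffding's inequality and a union bound, the pointwise median of some $O(\log T)$ decoded descriptions is $3\beta$-accurate at every $t$. Let the codes be all lists of descriptions of this length. ∎

*Proof of Theorem 3.5.* Let $\beta_j=2^{-j}$, and choose $r\ge0$ with $\alpha\le\beta_r<2\alpha$. At scale $\beta_0$, use a single code for the zero function. Approximating $f$ at each scale and telescoping gives
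$$\sup_f\sum_t\sigma_tf(x_t)\le3\beta_rT+\sum_{j=1}^r\ \max_{c\in\mathcal C_{\beta_j},\,c'\in\mathcal C_{\beta_{j-1}}}\sum_t\sigma_t\,[g_c(x_t)-g_{c'}(x_t)]_{9\beta_j},$$
where $[\cdot]_a$ denotes clipping to $[-a,a]$.

For fixed $c$ and $c'$, the coefficient of $\sigma_t$ depends only on $x_t$ and on $x_J$, where $J=J_c\cup J_{c'}$ has size at most $k$. So under a $k$-hiding law, the inner sum is a martingale conditionally on $x_J$. By Hoeffding's lemma, the $j$-th maximum has expectation at most
$$9\beta_j\sqrt{2T\ln(|\mathcal C_{\beta_j}||\mathcal C_{\beta_{j-1}}|)}=O\big(\beta_j\Lambda^2\sqrt{Td_{\beta_j}}\big).$$
Finally, $\beta_j\sqrt{d_{\beta_j}}\le\int_{\beta_j}^{2\beta_j}\sqrt{1+\mathrm{fat}_{\beta/8}(\mathcal F)}\,d\beta$. ∎

### 3.4 Lower Bounds on the Minimax Regret

We first show that a small leakage can be removed entirely. It is essential that the constant below does not depend on the size of the support.

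**Lemma 3.7 (Removing leakage).** *Let $C_n=2^{n+2^n}$. For every law $Q$ of length $n$, there is a $k$-hiding law $Q'$ such that $Q'\ge Q/(1+C_n\delta_k(Q))$ pointwise.*

*Proof.* For $S\subseteq[n]$, let $\chi_S(\sigma)=\prod_{s\in S}\sigma_s$ and $Q_S(x)=\sum_\sigma Q(x,\sigma)\chi_S(\sigma)$. Then $Q=2^{-n}\sum_SQ_S\chi_S$.

Fix a point $o\in\mathcal X$. For $K\subseteq[n]$, let $A_K$ push a signed measure on $\mathcal X^n$ forward by resetting all coordinates outside $K$ to $o$. These operators commute, are idempotent, and do not increase the $\ell_1$-norm.

For nonempty $S$ with $t=\max S$, call $K$ *visible* if $K=[t]\cup J$ with $|J|\le k$. The definition of leakage gives $\|A_KQ_S\|_1\le\delta_k(Q)$ for visible $K$. Conversely, a law is $k$-hiding if all these measures vanish, because the characters of $\sigma_{1:t-1}$ span all functions of $\sigma_{1:t-1}$.

For nonempty $S$, set
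$$\tilde Q_S=\prod_{K\text{ visible}}(1-A_K)\,Q_S.$$
Then $A_K\tilde Q_S=0$ for every visible $K$. Expanding the product gives $\|\tilde Q_S-Q_S\|_1\le2^{2^n}\delta_k(Q)$. So the measure $\nu=\sum_{S\ne\emptyset}|\tilde Q_S-Q_S|$ has mass at most $C_n\delta_k(Q)$.

Now define
$$Q''=2^{-n}\Big(Q_\emptyset+\nu+\sum_{S\ne\emptyset}\tilde Q_S\chi_S\Big).$$
We have $Q''\ge Q$ pointwise, and $Q''$ has mass $1+\|\nu\|_1$. Its coefficient at each nonempty $S$ is $\tilde Q_S$. Normalizing $Q''$ therefore gives the required law. ∎

Let $\mathcal U_d$ be the class of halfspaces $\{(u,v)\in\mathbb R^{d-1}\times\mathbb R:v<\langle w,u\rangle+b\}$. These are the subgraphs of a $d$-dimensional vector space of functions, so $\mathrm{VC}(\mathcal U_d)=d$ [WD81].

**Theorem 3.8 (Lower bound).** *For every $k\ge0$, we have $D_k(\mathcal U_{k+1})=\infty$. Hence $R_k(T,\mathcal U_{k+1})=T/2$ for every $T$.*

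*Proof.* We run a binary search in which each sign is secret-shared among the later examples.

Fix $T$ and a large integer $B$. Independently draw uniform signs $\sigma_s$, and coefficients $u_{s,i}$ uniform on $\frac1{T!}\mathbb Z\cap[0,B)$. Define
$$p_s(a)=\sigma_s+\sum_{i=1}^ku_{s,i}(a-s)^i,\qquad x_t=\Big(t,t^2,\dots,t^k,\ \sum_{s<t}\lambda^sp_s(t)\Big).$$
Here $\lambda>0$ is small enough that $\sum_{s>t}\lambda^{s-t}|p_s(t)|<1$ for all $t$ and all outcomes. Let $Q$ be the law of $(x,\sigma)$.

*The labels are realizable.* The polynomial $p=\sum_{s\le T}\lambda^sp_s$ has degree at most $k$, so its coefficients define a member of $\mathcal U_{k+1}$. The difference between $p(t)$ and the last coordinate of $x_t$ is
$$\lambda^t\Big(\sigma_t+\sum_{s>t}\lambda^{s-t}p_s(t)\Big),$$
which has sign $\sigma_t$.

*The leakage is small.* Fix $t$ and a set $I$ of at most $k$ later rounds. The tuple $(x_{1:t},\sigma_{1:t-1},x_I)$ depends on $p_t$ only through its values on $I$. Consider
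$$\pi(a)=\prod_{j\in I}\Big(1-\frac{a-t}{j-t}\Big).$$
This polynomial vanishes on $I$ and has $\pi(t)=1$. Its coefficients in powers of $a-t$ lie in $\frac1{T!}\mathbb Z$, and their absolute values sum to at most $2^k$.

Adding $2\pi$ to $p_t$ changes $\sigma_t$ from $-1$ to $1$ and preserves the values on $I$. It changes the law of $(u_{t,i})_i$ by at most $2^{k+1}/B$ in total variation. So the two conditional laws of the tuple given $\sigma_t=\pm1$ are within this distance, and $\delta_k(Q)\le2^{k+1}/B$.

Let $B\to\infty$ and apply Lemma 3.7. This gives $D_k\ge T$. The statement about regret follows from Theorem 3.3. ∎

### 3.5 Explicit Bounds

**Corollary 3.9 (Halfspaces).** *The class of all halfspaces in $\mathbb R^d$ has $R_k=T/2$ for $k<d$, and $R_k=O(\sqrt{dT\log(T+1)})$ for $k\ge d$.*

*Proof.* The class is a union of $2d$ copies of $\mathcal U_d$, indexed by a nonzero coordinate of the normal vector and its sign. For the lower bound, use Theorem 3.8 and the fact that $\mathfrak R_k$ is nonincreasing in $k$. For the upper bound, apply Theorems 3.3 and 3.4 to each copy, and aggregate the $2d$ learners as experts. ∎

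For $\gamma\in(0,1]$, the scaled class $\gamma\,\mathcal U_{k+1}$ has $R_k=\mathfrak R_k=\gamma T/2$. Its fat-shattering dimension is $k+1$ at scales up to $\gamma$, and zero above. This shows that the coefficient $1/2$ in Theorems 1.3 and 3.4 is optimal.

**Corollary 3.10 (Polynomial growth).** *Fix $p>0$, and let $0\le k<T$. Over all classes with $\mathrm{fat}_\alpha\le\alpha^{-p}$ for every $\alpha\in(0,1]$,*
$$\sup_{\mathcal F}R_k(T,\mathcal F)=\tilde\Theta\big(\sqrt T+T(k+1)^{-1/p}\big).$$

*Proof.* The two constant functions $0$ and $1$ give $\Omega(\sqrt T)$. The class $(k+1)^{-1/p}\,\mathcal U_{k+1}$ gives the second term.

For the upper bound, take $\alpha=(C_p\log^3T/(k+1))^{1/p}$ with $C_p$ large. If $\alpha\ge1$, the bound $T/2$ suffices. Otherwise $\alpha\ge T^{-1/p}$, so $\Lambda=O(\log T)$ and Theorem 3.5 applies. Its integral is $O(\log T)$ for $p\le2$, and $O(\alpha^{1-p/2})=O(\alpha\sqrt T)$ for $p>2$. ∎

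The main example of [RXZ25] needs only the daily forecasts of Example 1.1.

**Corollary 3.11 (Bounded variation).** *The functions $[0,1]\to[0,1]$ of total variation at most $V$ have $R_1\le4(1+V)\sqrt{T\ln(T+1)}$.*

*Proof.* On a finite set, such a function is a linear combination of thresholds $\mathbf 1[x>\theta]$, with $\theta\in\mathbb R$, whose coefficients have absolute sum at most $1+V$. So $\sum_t\sigma_tf(x_t)\le(1+V)(Z^++Z^-)$, where $Z^\pm=\max_\theta\sum_t\pm\sigma_t\mathbf 1[x_t>\theta]\ge0$. Negating all signs preserves hiding. Hence Theorem 3.4 with $d=1$ bounds both $\mathbb EZ^+$ and $\mathbb EZ^-$. ∎

Our last corollary concerns a game with no Predictor, in which the dynamics of the examples are fully known.

**Corollary 3.12 (Strict hierarchy under known dynamics).** *For all $k\ge1$ and $T$, there is a rule for drawing $x_t\in\mathbb R^{k+1}$ given the past labeled examples, with the following property. Against adaptive binary labels, every class of VC dimension at most $k$ has minimax regret at most $2\sqrt{kT\ln(T+1)}$. A class of VC dimension $k+1$ has minimax regret at least $T/2-1$.*

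*Proof.* Take a $k$-hiding law $Q$ that is realizable by $\mathcal U_{k+1}$ with probability at least $1-1/T$. Draw $x_t$ from $Q(\cdot\mid x_{1:t-1},\sigma_{1:t-1})$, where $\sigma_s=2y_s-1$. Uniform labels give the lower bound.

For $|J|\le k$, the quantity $Q(x_J=a\mid x_{1:t},\sigma_{1:t})$ does not depend on $\sigma_t$. It is therefore a martingale under every labeling strategy, and it ends at $\mathbf 1[x_J=a]$. So the learner can compute forecasts that satisfy (1), and Theorem 3.1 applies. ∎

## 4 Minimax Mistake Bounds with $k$-Wise Predictions

We now determine the realizable rate of every binary class at every order. Implied constants in this section may depend on $\mathcal H$ and $k$.

**Theorem 4.1 (Trichotomy).** *For every $\mathcal H\subseteq\{0,1\}^{\mathcal X}$ and $k\ge0$,*
$$M_k(T,\mathcal H)=\begin{cases}O(1)&\text{if }\mathrm{Ldim}(\mathcal H)<\infty,\\ \Theta(\log T)&\text{if }\mathrm{Ldim}(\mathcal H)=\infty\text{ and }D_k(\mathcal H)<\infty,\\ T/2&\text{if }D_k(\mathcal H)=\infty.\end{cases}$$

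**Overview of the proof.** The main claim is the logarithmic upper bound, which plays the role of the Sauer–Shelah lemma for $D_k$. An environment that forces many mistakes has many rounds whose labels are fair coins. We sample a few of these rounds. Their positions are random and may reveal earlier labels, but $k$ positions carry only $k\log T$ bits. So if there are many more than $\log T$ rounds to choose from, the sampled sequence has small leakage.

### 4.1 Proof of the Trichotomy

**Finite Littlestone dimension.** Littlestone's algorithm [Lit88] ignores the forecasts and makes at most $\mathrm{Ldim}(\mathcal H)$ mistakes.

**Infinite Littlestone dimension.** We use the transductive lower bound of [HMS23]. The class contains thresholds on arbitrarily large finite ordered sets [ALMM19]. Let $m=\lfloor\log_2(T+1)\rfloor$. Present $2^m-1$ such points in the breadth-first order of their binary search tree, repeat the last point until round $T$, and choose a uniformly random threshold. At each of the $m$ levels, one label is uniform given the past. Hence $M_k\ge m/2$.

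**Infinite hiding dimension.** Predicting $1/2$ gives $M_k\le T/2$. For the converse, take a $k$-hiding law that is realizable with probability at least $1-\varepsilon$, and use the laws $P_b$ from the proof of Theorem 3.3. Let $y_t=(1+b_t)/2$ if this keeps the labeled prefix realizable, and use the other label otherwise.

These environments are oblivious and realizable. The variable $G_t$ is still a function of $(x_{1:t},b_{1:t-1})$, so the expected loss against the unmodified labels is $T/2$. With probability at least $1-\varepsilon$, no label is modified. Thus $M_k\ge T/2-\varepsilon T$.

**Finite hiding dimension.** Let $n=D_k(\mathcal H)+1$. By Lemma 3.7, there is $\delta_0>0$ such that
$$\delta_k(Q)\ge\delta_0\quad\text{for every law }Q\text{ supported on realizable sequences of length }n.\tag{6}$$

The realizable environments form a convex set, so by the minimax theorem we may fix one. Let $\rho_t=\min_{y\in\{0,1\}}\Pr[y_t=y\mid G_t]$. Predicting the likelier label has expected loss $M=\mathbb E\sum_t\rho_t$. Put $m=\lfloor M/n\rfloor$. We may assume $m\ge1$.

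*Marking fair rounds.* Given $H_T$, mark the rounds independently. If $y_t=y$, mark round $t$ with probability $\rho_t/\Pr[y_t=y\mid G_t]$. By (2), for all $|J|\le k$ and $y\in\{0,1\}$,
$$\Pr[t\text{ is marked},\ y_t=y\mid G_t,\text{earlier marks},x_J]=\rho_t.\tag{7}$$
The expected number of marks is $2M$. Let $E$ be the event that there are at least $nm$ marks. Then $2M\le nm+T\Pr[E]$, so $\Pr[E]\ge1/T$.

*Sampling.* Let $\tau_1<\tau_2<\cdots$ be the marked rounds, and let $\sigma_t=2y_t-1$. For $j\in[n]$, independently draw $i_j$ uniformly from $B_j=\{(j-1)m+1,\dots,jm\}$. Let $Q$ be the law, conditional on $E$, of
$$(x'_j,\sigma'_j)=\big(x_{\tau_{i_j}},\sigma_{\tau_{i_j}}\big),\qquad j\in[n].$$
This law is supported on realizable sequences.

*Bounding the leakage.* Fix $j$, a set $I\subseteq\{j+1,\dots,n\}$ of size at most $k$, and a function $g$ with values in $[-1,1]$. We must bound
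$$\mathbb E_Q\big[\sigma'_j\,g(x'_{1:j-1},\sigma'_{1:j-1},x'_j,x'_I)\big].\tag{8}$$
Condition on all $i_l$ with $l\ne j$. For each deterministic $J\subseteq[T]$ with $|J|=|I|$, define
$$Z_J=\sum_{i\in B_j:\ \tau_i\text{ exists}}\sigma_{\tau_i}\,g(x'_{1:j-1},\sigma'_{1:j-1},x_{\tau_i},x_J).$$
This variable is defined whether or not $E$ occurs. It has the form $\sum_tc_t\sigma_t\mathbf 1[t\text{ is marked}]$, where $c_t\in[-1,1]$ is determined by $G_t$, the earlier marks and $x_J$. At most $m$ of its terms are nonzero.

By (7), each term is conditionally symmetric. So the process
$$\exp\Big(\sum_{s\le t}\big(\lambda c_s\sigma_s-\tfrac12\lambda^2c_s^2\big)\mathbf 1[s\text{ is marked}]\Big)$$
is a supermartingale given $x_J$, and $\mathbb Ee^{\lambda Z_J}\le e^{\lambda^2m/2}$. There are at most $T^k$ sets $J$, and $\Pr[E]\ge1/T$. Hence
$$\mathbb E\big[e^{\lambda\max_JZ_J}\mid E\big]\le T^{k+1}e^{\lambda^2m/2}.$$
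Applying Jensen's inequality and optimizing $\lambda>0$ gives $\mathbb E[\max_JZ_J\mid E]\le\sqrt{2m(k+1)\ln T}$.

On $E$, the average over $i_j$ of the integrand in (8) equals $Z_J/m$ for $J=\{\tau_{i_l}:l\in I\}$. Therefore
$$\delta_k(Q)\le\sqrt{2(k+1)\ln T/m}.$$
By (6), $m\le2(k+1)\ln T/\delta_0^2$. So $M\le n(m+1)=O(\log T)$. ∎

### 4.2 Separating Realizable and Agnostic Learnability

The two characterizations, by $D_k$ and by $\mathfrak R_k$, cannot be merged.

**Theorem 4.2.** *There is a class of VC dimension at most $3$ with $M_2(T,\mathcal H)=O(\log T)$ and $R_2(T,\mathcal H)\ge T/6$ for all $T$.*

*Proof. The class.* Fix $T$ and a prime $p>2\cdot3^{T^2}$. A *deal* is a triple $w=(z,A,F)$ of the following form.

- The secret $z$ lies in $\{\pm1\}\subset\mathbb Z_3$.
- The matrix $A$ lies in $\mathbb Z_3^{T\times T}$. For some two-coloring of $[T]$ and all $a\ne b$, the sum $A(a,b)+A(b,a)$ is $z$ if $a$ and $b$ have the same color, and $0$ otherwise.
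- The polynomial $F(X,Y)$ over $\mathbb F_p$ is symmetric and has degree at most $2$ in each variable. The value $F(0,0)$ encodes $(z,A)$ under a fixed injection.

The *share* $w(t)$ is the pair of rows $(A(t,\cdot),F(t,\cdot))$. An example has the form $x=(t,v_1,\dots,v_{t-1})$, where each $v_s$ is such a pair of rows. We call $t$ its *index*. Deals $w_1,\dots,w_T$ define the hypothesis
$$h(x)=\mathbf 1\big[z_t=1\text{ and }v_s=w_s(t)\text{ for all }s<t\big].$$
Let $\mathcal H$ be the union of these classes over all $T$. The domains are taken to be disjoint, and each hypothesis is zero outside its own domain.

*Linear regret.* Independently for each $s$, draw a uniform sign $\sigma_s$ and then a deal $w_s$ as follows.

- With probability $2/3$, take $z_s=\sigma_s$ and a uniform coloring.
- With probability $1/3$, take $z_s=-\sigma_s$ and a constant coloring.

Draw $A$ and then $F$ uniformly subject to the constraints. Let $x_t=(t,w_1(t),\dots,w_{t-1}(t))$.

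We claim that any two shares $w_s(a),w_s(b)$ are independent of $\sigma_s$. The two rows of $A$ are uniform subject to the value of $A(a,b)+A(b,a)$. That value is $\sigma_s$, $0$ or $-\sigma_s$, each with probability $1/3$. The two rows of $F$ are independent of $(z_s,A)$. Indeed, with $\pi(X)=(1-X/a)(1-X/b)$, adding a multiple of $\pi(X)\pi(Y)$ changes $F(0,0)$ arbitrarily and preserves both rows.

So the law is $2$-hiding, and
$$R_2(T,\mathcal H)\ge\sum_t\mathbb E\big[\sigma_t\mathbf 1[z_t=1]\big]=T/6.$$

*A structural claim.* Let $S$ be a set of at least three examples, every three of which are labeled $1$ by a common hypothesis. They then lie in one domain and have distinct indices. We claim that if $h$ equals $1$ on three points of $S$, with indices $a,b,c$, then $h(x)=1$ for every $x=(t,v)\in S$ with $t<a,b,c$.

Let $w_1,\dots,w_T$ be the deals of $h$. Fix $s<t$, and let $F$ be the polynomial of $w_s$. The share $v_s$ occurs in a common deal with any two of $w_s(a),w_s(b),w_s(c)$. By symmetry of the polynomials, its polynomial row agrees with $F(t,\cdot)$ at $a$, $b$ and $c$, so it equals $F(t,\cdot)$. A deal containing $v_s,w_s(a),w_s(b)$ thus has three polynomial rows in common with $w_s$. Three rows determine $F$, and $F$ determines the deal. Hence $v_s=w_s(t)$.

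Next, two of $a,b,c$ have the same color in $w_t$, say $a$ and $b$. Their shares show the nonzero value $A(a,b)+A(b,a)=z_t$. So every hypothesis that equals $1$ on these two points has $t$-th secret $z_t$. One such hypothesis also equals $1$ on $x$, which forces $z_t=1$. This proves the claim.

The claim rules out a shattered set of four points. It also shows that, on $S$, every hypothesis differs in at most two points from a threshold $\mathbf 1[\text{index}\le\theta]$.

*Finite hiding dimension.* Suppose $D_2(\mathcal H)\ge n\ge3$. Take a $2$-hiding law of length $n$ that is realizable with probability at least $1-\varepsilon$. By (H2), the examples at any three positions fail to be shattered with probability at most $8\varepsilon$.

So with probability $1-O(n^3\varepsilon)$, the labels are realizable and the structural claim applies. In that case some threshold of the index makes at most two errors. Letting $\varepsilon\to0$ shows that these thresholds have $\mathfrak R_2\ge n/2-2$ at length $n$. But Theorem 3.4 bounds this quantity by $2\sqrt{n\ln(n+1)}$. Hence $n$ is bounded, and Theorem 4.1 completes the proof. ∎

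## 5 Conclusions

The order of a forecast gives a strict hierarchy between adversarial and transductive learning. Joint forecasts of $d$ examples suffice at VC dimension $d$, and halfspaces show that fewer do not. In regression, the fat-shattering dimension converts the available order into an attainable accuracy.

Several questions remain open. We do not know whether the factor $\sqrt{\log T}$ in Theorem 1.2 is needed, or whether a binary class can have an agnostic rate strictly between $\tilde\Theta(\sqrt T)$ and $\Theta(T)$. The dimension $D_k$ is defined through distributions, and a purely combinatorial description would be useful. Finally, Algorithm 1 is not computationally efficient, and the learners behind Theorems 3.3 and 4.1 are nonconstructive.
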